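# EXACT LIMITS TO THE ACCURACY OF REDUCED BOOTSTRAPS FOR THE MEDIAN

Claude

*Autonomous unpublished manuscript*

*Abstract:* The reduced bootstrap keeps the resamples whose number of distinct observations lies in a window. We ask how well the distribution of the sample median can be estimated by this rule, or by any rule that keeps resamples according to their pattern of multiplicities, when the rule may be chosen after seeing the data. The population distribution function is assumed to have a positive derivative and a bounded second derivative near the median. If a fraction at least $\exp(-n^\gamma)$ of the resamples is kept, $0<\gamma<1$, the smallest error is of exact order $n^{-1/4}$. We find its limit law for every $\gamma$ other than $3/8,1/2,3/4,5/6,7/8,\dots$. This law is constant between these exponents and improves strictly across each of them. In the Cramér–von Mises norm its second moment, relative to the ordinary bootstrap, is $1$ on the first step, is $1-1/(2\sqrt8)$ on the second, and decreases to $1/2$. Windows stop at $1-1/\sqrt8$. For odd $n$, no exchangeable law on resamples of size $n$ goes below $1/2$. Each bound is attained by a data-driven reduction, whereas no exchangeable law fixed in advance improves asymptotically on the ordinary bootstrap.

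*Key words and phrases:* Distribution estimation, exchangeable weights, lower bound, phase transition, reduced bootstrap, sample median.

## 1. Introduction

Let $\theta_n=F_n^{-1}(1/2)$ be the median of $n$ independent observations from a distribution $F$ with median $\theta$. Throughout we assume that
$$F\text{ has a bounded second derivative near }\theta,\quad\text{and } f(\theta)=F'(\theta)>0. \tag{1}$$
Then $\sqrt n(\theta_n-\theta)$ is asymptotically normal with standard deviation $\sigma=1/\{2f(\theta)\}$. The bootstrap estimates its distribution slowly. Singh (1981) found the almost sure order $n^{-1/4}(\log\log n)^{1/2}$, and Falk and Reiss (1989) showed that the error process, multiplied by $n^{1/4}$, has a Brownian limit.

Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), henceforth JMP, proposed keeping only the resamples whose number $\nu_n$ of distinct observations lies in a window $[k_1,k_2]$. Their conditions C.1–C.4 ensure that the fraction of resamples kept is at least of order $1/n$. They proved consistency under any of these conditions, and Singh's rate under any of the first three. They closed by asking for an analysis like that of Falk and Reiss, to decide whether the window affects asymptotic efficiency.

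The reduced bootstrap is an exchangeably weighted bootstrap. Consistency of such schemes was studied by Mason and Newton (1992) and Præstgaard and Wellner (1993). The idea of tuning the weights to gain accuracy is developed, for smooth functionals, in Barbe and Bertail (1995). For quantiles, faster rates have been obtained by smoothing (Falk and Reiss (1989)) or by changing the resample size and rescaling (Sakov and Bickel (2000), Arcones (2003)). Neither device is a reduction. We know of no earlier result on the best accuracy that reductions, or exchangeable weights in general, can reach for the median.

We determine this accuracy. We allow every rule that treats the observations symmetrically, and the rule may be selected with knowledge of both the data and $F$. The answer depends on the fraction $\exp(-n^\gamma)$ of resamples that must be kept, and it has infinitely many phase transitions. Table 1 gives the second moment of the limit law of the smallest Cramér–von Mises error, relative to the ordinary bootstrap.

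**Table 1.** Best relative risk when a fraction at least $\exp(-n^\gamma)$ is kept.

| Range of $\gamma$ | Windows | All symmetric reductions |
|---|---|---|
| $(0,3/8)$ | $1$ | $1$ |
| $(3/8,1/2)$ | $1$ | $1-1/(2\sqrt8)\approx0.823$ |
| $\left(1-\frac1{2m},\,1-\frac1{2m+2}\right)$, $m\ge1$ | $1-1/\sqrt8\approx0.646$ | below $0.625$, strictly decreasing in $m$, with limit $1/2$ |

The thresholds have a simple origin. Repeating one observation $n^{3/8}$ times raises the resampling variance by an amount of order $n^{-1/4}$. Lowering that variance by $\delta$ is harder, since it requires resamples of probability about $\exp(-cn\delta^2)$. The variance so freed can be put back in a different shape, which moves the moment of order $2m$ by about $\delta^m$ in either direction. This matters when $\delta^m$ exceeds $n^{-1/4}$, that is, when $\gamma>1-1/(2m)$.

Section 2 fixes notation. Section 3 describes the laws that a reduction can give to the rank of the bootstrap median. Section 4 derives the best accuracy, and Section 5 treats arbitrary exchangeable weights. Section 6 returns to the question of JMP. The auxiliary lemmas are in the Appendix.

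## 2. Symmetric Reductions

A *resampling vector* is a vector $w$ of $n$ nonnegative integers with sum $n$. Under the ordinary bootstrap the resampling vector $N$ is multinomial with equal cell probabilities, and $\nu_n$ is its number of nonzero entries. An *orbit* is the set of all permutations of one resampling vector. A *reduction* is a nonempty union $A$ of orbits, which we identify with the law of $N$ given $N\in A$. A *window* is a reduction of the form $\{k_1\le\nu_n\le k_2\}$. For $0<\gamma<1$, let $\mathcal A_n(\gamma)$ be the class of reductions with $P(N\in A)\ge\exp(-n^\gamma)$, and let $\mathcal W_n(\gamma)$ be the class of windows in $\mathcal A_n(\gamma)$.

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$, and put $\Phi_t(x)=\Phi(x/\sqrt t)$. Fix $1\le r\le\infty$. We write $\|\cdot\|_r$ for the norm of $L^r(d\Phi)$ if $r<\infty$, and for the supremum norm if $r=\infty$. For an exchangeable law $Q$ on resampling vectors, with resample median $\theta_n^*$, define
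$$H_Q(x)=Q\{\sqrt n(\theta_n^*-\theta_n)\le\sigma x\},\qquad H_n(x)=P\{\sqrt n(\theta_n-\theta)\le\sigma x\},$$
$$e_n(Q)=n^{1/4}\|H_Q-H_n\|_r .$$
Thus $r=2$ gives the Cramér–von Mises error and $r=\infty$ the Kolmogorov error. Under (1), $\|H_n-\Phi\|_\infty=O(n^{-1/2})$ (Serfling (1980), Theorem 2.3.3C), so in the proofs we replace $H_n$ by $\Phi$.

Put $x_j=(2j-n)/\sqrt n$ and $G_Q(x_j)=Q(w_1+\dots+w_j\ge n/2)$ for $0\le j\le n$, and extend $G_Q$ to a distribution function by linear interpolation. We write $G_w$ when $Q$ is uniform on the orbit of $w$. By exchangeability,
$$H_Q=G_Q\circ T_n,\qquad T_n(x)=\sqrt n\,\{2F_n(\theta_n+\sigma x/\sqrt n)-1\}. \tag{2}$$
This separates the scheme from the data. By Lemma 7.1, $D_n=n^{1/4}(\Phi\circ T_n-\Phi)$ converges in law to the Falk–Reiss process
$$D(x)=\sqrt2\,\phi(x)B(x),$$
where $B$ is a two-sided standard Brownian motion.

Let
$$h_b(x)=\tfrac12\{\Phi(x-b)+\Phi(x+b)\}-\Phi(x),\qquad V_m=\operatorname{span}\{\Phi'',\Phi^{(4)},\dots,\Phi^{(2m)}\}.$$
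Equivalently, $V_m$ consists of $\phi$ times the odd polynomials of degree less than $2m$. Let $K_m$ be the cone of finite sums $q+\sum_i\lambda_ih_{b_i}$ with $q\in V_m$, $\lambda_i\ge0$ and $b_i>0$. All its elements are odd functions.

We call $3/8$ and $1-1/(2m)$, $m\ge1$, the *critical exponents*. For noncritical $\gamma$, each class $\mathcal R_n$ of reductions has an associated cone $\mathcal C$, given in Table 2.

**Table 2.** Classes and their cones.

| $\mathcal R_n$ | Range of $\gamma$ | $\mathcal C$ |
|---|---|---|
| $\mathcal A_n(\gamma)$ | $(0,3/8)$ | $\{0\}$ |
| $\mathcal A_n(\gamma)$ | $(3/8,1/2)$ | $\{\kappa\Phi'':\kappa\ge0\}$ |
| $\mathcal A_n(\gamma)$ | $\left(1-\frac1{2m},1-\frac1{2m+2}\right)$ | $K_m$ |
| $\mathcal W_n(\gamma)$ | $(0,1/2)$ | $\{0\}$ |
| $\mathcal W_n(\gamma)$ | $(1/2,1)$ | $V_1$ |

Below, $n$ is large, and $C$ denotes constants that do not depend on $n$ or on the reduction. We put $L=\lceil\log n\rceil$, $I=[-L,L]$ and $\mathcal X_n=\{x_j:|x_j|\le2L\}$. For any distribution function $H$ and bounded function $g$,
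$$\|H-\Phi+g\|_r\le\|(H-\Phi+g)1_I\|_r+2\sup_{|x|\ge L}|g(x)|+O(n^{-1}). \tag{3}$$
This follows from the size of the normal tail, together with the monotonicity of $H$ when $r=\infty$.

## 3. A Preliminary Result

The next theorem does not involve the data. It shows that the possible limits of $n^{1/4}(G_A-\Phi)$ are described by $\mathcal C$. Its proof uses three characteristics of a resampling vector:
$$v=\frac1n\sum_i(w_i-1)^2,\qquad u=\frac1n\sum_{w_i\le L}(w_i-1)^2,\qquad M=\sum_{w_i>L}w_i .$$
We also write $n_i$ for the number of entries equal to $i$.

**Theorem 3.1.** *Let $(\mathcal R_n,\mathcal C)$ be as in Table 2.*

(a) *There is $\varepsilon>0$ with the following property. Every $A\in\mathcal R_n$ admits a distribution function $\Psi$ with $\|\Psi'\|_\infty+\|\Psi''\|_\infty\le C$ such that, for $\Delta=\|\Psi-\Phi\|_1+n^{-1/4}$,*
$$\max_{\mathcal X_n}|G_A-\Psi|\le Cn^{-\varepsilon}\Delta,\qquad\|\Psi-\Phi\|_\infty\le C\Delta,\qquad\inf_{c\in\mathcal C}\|\Psi-\Phi-c\|_\infty\le Cn^{-\varepsilon}\Delta. \tag{4}$$

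(b) *For every $c\in\mathcal C$ there are $A_n\in\mathcal R_n$ with $\max_{\mathcal X_n}|G_{A_n}-\Phi-n^{-1/4}c|=o(n^{-1/4})$.*

**Proof of (a).** For windows, take $\Psi=\Phi_\lambda$ from Lemma 7.6. Then (4) follows from
$$\Phi_\lambda-\Phi=\tfrac12(\lambda-1)\Phi''+O\{(\lambda-1)^2\},\qquad|\lambda-1|\le Cn^{(\gamma-1)/2}.$$

Now let $A\in\mathcal A_n(\gamma)$ and $\delta=L^4n^{(\gamma-1)/2}$. Call $w$ *regular* if $M\le3n^\gamma$ and $|u-1|\le\delta/L$. By Lemma 7.2, irregular vectors have probability at most $\exp(-n^\gamma)$ given $A$. For regular $w$ take $\Psi_w$ from Lemma 7.3, and otherwise put $\Psi_w=\Phi$. Let $\Psi=E(\Psi_N\mid N\in A)$.

In the notation of Lemma 7.3, a regular $w$ has $|U-1|\le\delta$ on $\Gamma$. We can therefore split off a common normal component: $\Psi$ is the distribution function of $\sqrt{1-\delta}\,Z+Y$, with $Y$ independent of $Z$. Given $w$ and the pairing, $Y$ is a sum of independent centered normal and symmetric two-point variables. Its conditional variance satisfies
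$$\tau^2\le2\delta+9n^{2\gamma-1}, \tag{5}$$
and its conditional fourth moment is at most $3\tau^4$.

If $w$ is regular and $v>10$, Lemma 7.3(c) gives $\tau^2\ge4$ with probability at least $1/6$. The Paley–Zygmund inequality then gives $P(|Y|\ge1\mid w)\ge(1/6)(3/16)$. We use the first bound of Lemma 7.3(b) when $v\le10$ and the second when $v>10$, and obtain
$$\max_{\mathcal X_n}|G_A-\Psi|\le Cn^{-\eta/4}\{n^{-1/4}+P(|Y|\ge1)\},\qquad\eta=\min(\gamma,1-\gamma)/4. \tag{6}$$

Suppose that $\mathcal C=K_m$. Since $\gamma<1-1/(2m+2)$, we have $\delta\le n^{-\varepsilon}\Delta^{1/(m+1)}$ for some $\varepsilon>0$. Lemma 7.4 gives the last two bounds in (4), and also $P(|Y|\ge1)\le C\Delta$. The first bound follows from (6).

Suppose that $\gamma<1/2$. Then $\delta\le n^{-1/4-\varepsilon}$ and $\tau^2\le n^{-\varepsilon}$ for some $\varepsilon>0$. With $t=EY^2$, Taylor's formula gives, uniformly on the line,
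$$\Psi-\Phi=\tfrac12t\,\Phi''+O(\delta+n^{-\varepsilon}t).$$
Hence $P(|Y|\ge1)\le t\le C\Delta$, and (4) holds for the half-line $\{\kappa\Phi'':\kappa\ge0\}$. If $\gamma<3/8$, then (5) gives $t\le n^{-1/4-\varepsilon}$ after decreasing $\varepsilon$, so (4) holds for $\{0\}$.

**Proof of (b).** For $c=0$ keep all resamples, and apply Lemma 7.6 with exponent $1/4$.

For windows with $\gamma>1/2$ and $c=\kappa\Phi''$, put $\lambda=1+2\kappa n^{-1/4}$ and $k=\lfloor n(1-\mathrm e^{-\lambda})/\lambda\rfloor$. The window $\{\nu_n=k\}$ contains an orbit $\mathcal O(t,0)$ of Lemma 7.5 with $t=O(n^{3/4})$. Its probability is thus at least $\exp(-C\sqrt n)$, and Lemma 7.6 gives the expansion.

For $3/8<\gamma<1/2$ and $c=\kappa\Phi''$ with $\kappa>0$, take the single orbit $\mathcal O(0,J)$ with $J=\lfloor\sqrt{2\kappa}\,n^{3/8}\rfloor$. Its probability is at least $\exp(-Cn^{3/8}L)$. The expansion follows from Lemma 7.3(d) and $h_b=b^2\Phi''/2+O(b^4)$.

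There remains the case
$$c=\sum_{j=1}^mc_j\Phi^{(2j)}+\sum_i\lambda_ih_{b_i}\in K_m,$$
where we may take the $b_i$ distinct. Choose $\delta=n^{-a}$ with $(1-\gamma)/2<a<1/(4m)$. Then
$$n\delta^2=o(n^\gamma),\qquad\delta^{m+1}=o(n^{-1/4}),\qquad n^{-1/4}=o(\delta^m). \tag{7}$$

*Step 1: a normal mixture with the required expansion.* Gauss–Hermite quadrature provides a symmetric law, with positive weights on $2m+2$ points $\pm y_0,\dots,\pm y_m$, whose first $2m$ moments are those of $Z$. The Vandermonde matrix $(y_i^{2j})_{0\le i,j\le m}$ is invertible. By (7), a change of $o(1)$ in the weights therefore produces a symmetric variable $Y_0$ on the same points with
$$EY_0^{2j}=EZ^{2j}+(2j)!\,c_j\,n^{-1/4}\delta^{-j},\qquad1\le j\le m.$$
Let $Y$ equal $\pm b_i$, with a fair sign, with probability $\lambda_in^{-1/4}$, and let it equal $\sqrt\delta\,Y_0$ otherwise. We compare with $\Phi(x)=E\Phi_{1-\delta}(x-\sqrt\delta Z)$ by Taylor's formula. The remainder is $O(\delta^{m+1})$, so uniformly in $x$,
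$$E\Phi_{1-\delta}(x-Y)=\Phi(x)+n^{-1/4}c(x)+o(n^{-1/4}). \tag{8}$$
Let $\beta_1,\dots,\beta_s$ be the possible values of $|Y|$, and $\pi_1,\dots,\pi_s$ their probabilities. The number $s$ is fixed, and the integers $J_i=\lfloor\beta_i\sqrt n\rfloor$ are distinct and exceed $L$.

*Step 2: realizing the mixture by a reduction.* By Lemma 7.3(d), the orbit $\mathcal O(\lfloor n\delta/2\rfloor,J_i)$ satisfies, on $\mathcal X_n$,
$$G_w(x)=\tfrac12\{\Phi_{1-\delta}(x-\beta_i)+\Phi_{1-\delta}(x+\beta_i)\}+o(n^{-1/4}). \tag{9}$$
A reduction cannot choose the weights of its orbits, so we must equalize their probabilities. Consider two moves, which add $(-1,3,-3,1)$ to $(n_1,n_2,n_3,n_4)$ and to $(n_0,n_1,n_2,n_3)$, respectively. Both preserve the length, the sum and the sum of squares of $w$. Hence they preserve $u$, $M$ and (9).

Apply the first move $z$ times, $1\le z\le\lceil\sqrt n\rceil$, and then the second move $y$ times, $0\le y\le n/100$. The counts $n_0,\dots,n_4$ stay above $n/100$, so by (17) each move changes the orbit probability by a bounded factor.

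Put $\alpha=\exp(-n^\gamma)$. At $y=0$ the orbit probability is at least $\exp\{-C(n\delta^2+\sqrt nL)\}>\alpha$. At $y=\lfloor n/100\rfloor$ it is at most $\exp(-n/C)<\alpha$, by (14) applied to $n_0$. For each pair $(i,z)$, some $y$ therefore gives an orbit with probability in $[\alpha,C\alpha]$. These orbits are distinct, because $J_i$ and $n_4$ determine $(i,z)$.

For each $i$, collect such orbits until their total probability first reaches $\pi_i\sqrt n\,\alpha$. Let $A_n$ be the union of all the collected orbits. Then $A_n\in\mathcal A_n(\gamma)$, and the $i$th group has conditional probability $\pi_i+O(n^{-1/2})$. The result follows from (8) and (9). ∎

## 4. The Best Accuracy of a Reduction

Write $d_r(g,\mathcal C)=\inf_{c\in\mathcal C}\|g+c\|_r$. To choose a reduction without knowing $F$, we use an estimator of the type studied by Bloch and Gastwirth (1968). With $X_{j:n}$ the order statistics, let
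$$\hat\sigma=\frac n{4k}\left(X_{\lceil n/2\rceil+k:n}-X_{\lceil n/2\rceil-k:n}\right),\qquad k=\lceil n^{2/3}\rceil.$$
Under (1), $\hat\sigma-\sigma=O_P(k^{-1/2}+k/n)=O_P(n^{-1/3})$. The *data-driven choice* $\hat A$ in a class of reductions is a minimizer of
$$\hat e_n(A)=n^{1/4}\big\|H_A(\hat\sigma\,\cdot/\sigma)-\Phi\big\|_r,$$
a quantity that does not involve $\sigma$.

**Theorem 4.1.** *Assume* (1), *let $1\le r\le\infty$, and let $(\mathcal R_n,\mathcal C)$ be as in Table 2. Then*
$$\min_{A\in\mathcal R_n}e_n(A)=d_r(D_n,\mathcal C)+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ d_r(D,\mathcal C).$$
*The data-driven choice in $\mathcal R_n$ attains the minimum up to $o_P(1)$.*

**Proof.** By Lemma 7.1(a), with probability tending to one $T_n$ maps $I$ into $\mathcal X_n$.

*Upper bound.* Fix $c\in\mathcal C$ and take $A_n$ from Theorem 3.1(b). Since $c$ is Lipschitz, (2) gives $n^{1/4}(H_{A_n}-\Phi)=D_n+c+o_P(1)$ uniformly on $I$. By (3),
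$$e_n(A_n)\le\|D_n+c\|_r+o_P(1).$$
Let $c_1,c_2,\dots$ be uniformly dense in $\mathcal C$. The difference $\min_{i\le l}\|D_n+c_i\|_r-d_r(D_n,\mathcal C)$ converges in law to the same expression in $D$, which decreases to zero as $l\to\infty$. This proves the upper bound.

*Lower bound.* Let $A$ be a minimizer, so that $e_n(A)=O_P(1)$. Take $\Psi$ and $\Delta$ from Theorem 3.1(a). By (2), (4) and Lemma 7.1(a),
$$\Delta\le O_P(n^{-1/4}L)+Cn^{-\varepsilon}\Delta.$$
Hence $\Delta=O_P(n^{-1/4}L)$ and $n^{-\varepsilon}\Delta=o_P(n^{-1/4})$. Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$ gives $\|\Psi'-\phi\|_\infty\le C\Delta^{1/2}$. Thus, uniformly on $I$,
$$H_A-\Phi=(\Psi-\Phi)\circ T_n+n^{-1/4}D_n+o_P(n^{-1/4})=\Psi-\Phi+n^{-1/4}D_n+o_P(n^{-1/4}).$$
We now use (3) with $H=\Psi$ and $g=n^{-1/4}D_n$, then Lemma 7.1(b), and finally the last bound in (4). This yields
$$e_n(A)\ge\|D_n+n^{1/4}(\Psi-\Phi)\|_r-o_P(1)\ge d_r(D_n,\mathcal C)-o_P(1).$$

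*Data-driven choice.* Put $s=\hat\sigma/\sigma$. Then $\|\Phi(s\,\cdot)-\Phi\|_\infty=o_P(n^{-1/4})$. The ratio of the $N(0,s^2)$ density to $\phi$ is $1+o_P(1)$ uniformly on $I$, and both laws give the complement of $I$ a mass smaller than any power of $n$. Hence $\hat e_n(A)=\{1+o_P(1)\}e_n(A)+o_P(1)$ uniformly over all reductions, and the last assertion follows. ∎

For the ordinary bootstrap the limit is $\|D\|_r$. We therefore define the relative risk
$$RR(\mathcal C)=E\,d_2(D,\mathcal C)^2\big/E\|D\|_2^2 .$$
Write $g^e(x)=\{g(x)+g(-x)\}/2$ for the even part of $g$. The process $D^e$ has the law of $\phi(x)B(|x|)$, so $E\|D^e\|_2^2=\frac12E\|D\|_2^2$.

**Corollary 4.1.** (a) *For every $r$, $E\,d_r(D,\mathcal C)^2$ decreases strictly along the sequence of cones $\{0\}$, $\{\kappa\Phi'':\kappa\ge0\}$, $K_1,K_2,\dots$. Moreover, $d_r(D,K_m)\downarrow\|D^e\|_r>0$ almost surely.*

(b) *Let $a_j=\Gamma(j-\frac12)/(2\sqrt{2\pi}\,j!)$, so that $a_1=1/\sqrt8$. Then*
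$$RR(\{\kappa\Phi'':\kappa\ge0\})=1-\frac{a_1}2,\qquad RR(V_1)=1-a_1,$$
$$\frac12<RR(K_m)\le1-\sum_{j=1}^ma_{2j-1}-\frac{a_{2m+1}}2,\qquad RR(K_m)\to\frac12 .$$

**Proof.** (a) The cones are nested. Each contains a function $c$ at positive $\|\cdot\|_1$-distance from the preceding cone. For the half-line take $\Phi''$, and for $K_1$ take $-\Phi''$. For $K_{m+1}$ take $-\Phi^{(2m+2)}$: the functional $\ell$ in the proof of Lemma 7.4 is negative there and nonnegative on $K_m$.

In each case $c/\phi$ is a polynomial vanishing at zero. If we make it constant outside a large interval, it lies in the Cameron–Martin space of $B$. Hence $\|D+c\|_\infty$ is arbitrarily small with positive probability, and this gives strictness.

For odd $c$, symmetry of the norm gives $\|D+c\|_r\ge\|D^e\|_r$. Conversely, the functions $\phi\cdot$polynomial are uniformly dense in $C_0(\mathbb R)$. So the odd part of $D$ is a uniform limit of elements of $\bigcup_mV_m$.

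(b) Since $\|\phi g\|_2^2$ is proportional to $\int g^2\mathrm e^{-3x^2/2}dx$, Brownian scaling reduces the calculation to projecting $B$ onto odd polynomials in $L^2(d\Phi)$. Integration by parts shows that the coefficient of $B$ on the $j$th orthonormal Hermite polynomial is centered normal, with variance
$$\frac1{j!}\int\{\phi^{(j-1)}\}^2dx=\frac{\Gamma(j-1/2)}{2\pi\,j!}.$$
Division by $E\|B\|_2^2=\sqrt{2/\pi}$ gives $a_j$. Projection on a half-line removes half of this amount. The bound for $K_m$ holds because its closure contains $\Phi^{(2m+2)}$, as one sees by expanding $h_b$ at $b=0$. The remaining assertions follow from (a). ∎

## 5. Arbitrary Exchangeable Weights

We now drop all restrictions on the fraction of resamples kept, and we allow exchangeable laws that are not reductions.

**Theorem 5.1.** *Assume* (1) *and let $1\le r\le\infty$.*

(a) *As $n\to\infty$ through odd values, the infimum over all exchangeable laws on resampling vectors satisfies*
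$$\inf_Qe_n(Q)=\|D_n^e\|_r+o_P(1)\ \xrightarrow{\ \mathcal L\ }\ \|D^e\|_r .$$
*The data-driven choice among all reductions attains the infimum up to $o_P(1)$.*

(b) *If the exchangeable laws $Q_n$ do not depend on the data, then, with no restriction on parity,*
$$\limsup_nP\{e_n(Q_n)\le t\}\le P(\|D\|_r\le t)\qquad\text{for every }t\ge0.$$

**Proof.** We first show that, for fixed $a>0$ and uniformly in $Q$,
$$\big\|\{n^{1/4}(G_Q-\Phi)+D_n\}1_{[-a,a]}\big\|_r\le\{1+o_P(1)\}\,e_n(Q)+o_P(1). \tag{10}$$
No smoothness of $G_Q$ is available, so we use its monotonicity.

Let $h=n^{-1/3}$, and let $\tilde T$ interpolate $T_n$ linearly on the grid $h\mathbb Z$. By Lemma 7.1, on $[-a-1,a+1]$ the slopes of $\tilde T$ are uniformly $1+o_P(1)$. On the same interval, $\tilde T-T_n=O_P(h)$ and $\tilde T(x)-x=o_P(1)$ uniformly.

For $|y|\le a$ put $x=\tilde T^{-1}(y)$. Then $T_n(x-h)\le y\le T_n(x+h)$. With $g=H_Q-\Phi$, it follows from (2) that
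$$|G_Q(y)-\Phi(x)|\le\max\{g^+(x+h),\,g^-(x-h)\}+h. \tag{11}$$
The asymptotic equicontinuity of $D_n$ gives
$$\Phi(y)-\Phi(x)=n^{-1/4}D_n(x)+O_P(h)=n^{-1/4}\{D_n(y)+o_P(1)\}.$$
This proves (10) for $r=\infty$. For $r<\infty$, bound the $r$th power of the maximum in (11) by the sum of the $r$th powers, and change variables from $y$ to $x\pm h$. The Jacobians and the ratios of normal densities are uniformly $1+o_P(1)$. Since $\|g^+\|_r^r+\|g^-\|_r^r=\|g\|_r^r$, we obtain (10).

(a) For odd $n$, exactly one of $w_1+\dots+w_j$ and $w_{j+1}+\dots+w_n$ is at least $n/2$. Thus $G_Q(x)+G_Q(-x)=1$, and $G_Q-\Phi$ is odd. The left side of (10) is therefore at least $\|D_n^e1_{[-a,a]}\|_r$. Letting $a\to\infty$ gives the lower bound.

By Theorem 4.1, the minimum over all reductions is at most $d_r(D_n,K_m)+o_P(1)$ for every $m$. Corollary 4.1(a) then gives the matching upper bound. The comparison of $\hat e_n$ with $e_n$ in the proof of Theorem 4.1 holds for all reductions, so it covers $\hat A$.

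(b) Here $g_n=n^{1/4}(G_{Q_n}-\Phi)$ is deterministic. The maps $g\mapsto\|(g_n+g)1_{[-a,a]}\|_r$ are $1$-Lipschitz for the supremum norm. So (10) and the convergence of $D_n$ give, for every $t'>t$,
$$\limsup_nP\{e_n(Q_n)\le t\}\le\limsup_nP\{\|(g_n+D)1_{[-a,a]}\|_r\le t'\}\le P\{\|D1_{[-a,a]}\|_r\le t'\}.$$
The last step is the inequality of Anderson (1955): translation cannot increase the centered Gaussian measure of a symmetric convex set. Now let $a\to\infty$ and $t'\downarrow t$. ∎

## 6. Consequences for the Choice of Window

The following corollary answers the closing question of JMP for distribution estimators. Let $H_0$ denote the ordinary bootstrap estimator.

**Corollary 6.1.** *Let $\mathcal R_n$ be $\mathcal W_n(\gamma)$ with $\gamma<1/2$, or $\mathcal A_n(\gamma)$ with $\gamma<3/8$. There are $C,\varepsilon>0$ such that, for every sample,*
$$\max_{A\in\mathcal R_n}\|H_A-H_0\|_\infty\le Cn^{-1/4-\varepsilon}. \tag{12}$$

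**Proof.** Here $\mathcal C=\{0\}$, so (4) gives $\Delta=O(n^{-1/4})$ and $|G_A-\Phi|\le Cn^{-1/4-\varepsilon}$ on $\mathcal X_n$. By monotonicity the bound extends to all $x_j$. The ordinary bootstrap belongs to $\mathcal R_n$, so (12) follows from (2). ∎

By Lemma 7.2 of JMP, every window satisfying one of C.1–C.4 keeps a fraction at least of order $1/n$. All these windows therefore have exactly the asymptotic efficiency of the ordinary bootstrap. Singh's rate also extends to C.4, and indeed to all of $\mathcal W_n(\gamma)$ with $\gamma<1/2$. By Theorem 4.1 and Corollary 4.1, neither exponent in Corollary 6.1 can be increased.

The differences that persist for large $n$ in the simulations of JMP thus call for another explanation. One possibility is the second sampling algorithm in their Section 2. With $k_2=n$ and $k_1/n\to p=1-\mathrm e^{-1}$, it adds a multinomial vector to the indicator of a random subset. This gives $v\to p(1-p)+(1-p)\approx0.60$ rather than $1$, so the algorithm does not sample from the conditional law. In their Table 3 (normal population, $n=1000$), the mean variance estimates of Methods 2 and 6 are about $0.63$ and $0.59$ times that of Method 1. We do not know which algorithm produced that table.

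Our constructions serve to show that the lower bounds are exact. They are not practical proposals, since the normal approximation based on $\hat\sigma$ already converges faster. We have not treated the critical exponents themselves, even $n$ in Theorem 5.1(a), other quantiles, or variance estimation.

## Appendix

The first lemma is essentially the limit theorem of Falk and Reiss (1989), with the additional bounds that we need.

**Lemma 7.1.** *Assume* (1).

(a) $\sup_I|T_n(x)-x|=O_P(n^{-1/4}L)$.

(b) *$D_n$ converges in law to $D$ in the supremum norm, and $\sup_{|x|\ge L}|D_n(x)|=o_P(1)$.*

(c) *With $h=n^{-1/3}$, the increments of $T_n$ over the cells of $h\mathbb Z$ contained in $I$ are uniformly $h\{1+o_P(1)\}$.*

**Proof.** Condition on $\theta_n$. We may assume that $|\theta_n-\theta|\le L/\sqrt n$, and then $|T_n(0)|\le n^{-1/2}$. The observations on the two sides of $\theta_n$ form independent samples from the two truncations of $F$. Since $\sigma f(\theta)=1/2$, the increment of $\sqrt n\,T_n/2$ over a subinterval of $(0,L]$ or $[-L,0)$ of length $l$ is binomial with mean $(\sqrt n\,l/2)\{1+O(L/\sqrt n)\}$. Bernstein's inequality gives (c).

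Let $B_n(x)=n^{1/4}\{T_n(x)-x\}/\sqrt2$. On each half of $I$ this is a normalized tail empirical process, up to an error $O(L^2n^{-1/4})$. So $B_n$ converges in law to $B$ on compact sets.

Doob's inequality for the empirical process martingale gives $E\sup_{|x|\le a}B_n(x)^2\le Ca$ for $1\le a\le L$, conditionally on $\theta_n$. Summation over dyadic $a$ yields
$$\sup_I|B_n(x)|/(1+|x|)=O_P(1). \tag{13}$$
This proves (a), and shows that $D_n=\sqrt2\,\phi B_n+O_P(n^{-1/4}L^2)$ on $I$. By monotonicity, $|D_n(x)|\le n^{1/4}\Phi(-L/2)$ for all $|x|\ge L$, with probability tending to one. Together with (13), this proves (b). ∎

The next lemma uses the Poisson representation of the bootstrap, as in Babu, Pathak and Rao (1999) and JMP.

**Lemma 7.2.** *Let $p_i=\mathrm e^{-1}/i!$. Under the ordinary bootstrap,*
$$P(|n_i-np_i|>t)\le2\mathrm e\sqrt n\,\exp(-2t^2/n). \tag{14}$$
*For fixed $0<\gamma<1$,*
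$$P\{M>3n^\gamma\ \text{ or }\ |u-1|>L^3n^{(\gamma-1)/2}\}\le\exp(-2n^\gamma).$$
*Moreover, some orbit of probability at least $\exp(-2L^2)$ has $M=0$, $|u-1|\le L^3/\sqrt n$, and $|n_i-np_i|\le L\sqrt n$ for $i\le4$.*

**Proof.** Let $P_0$ be the law under which the entries are independent Poisson variables with mean one. The multinomial law is $P_0$ conditioned on an event of probability at least $1/(\mathrm e\sqrt n)$. Hence $P\le\mathrm e\sqrt n\,P_0$.

Hoeffding's inequality gives (14). It also gives $P_0(|u-E_0u|>t)\le2\exp(-2nt^2/L^4)$, where $E_0u=1+o(1/n)$. Next,
$$E_0\mathrm e^M\le\Big(1+\sum_{j>L}\mathrm e^j/j!\Big)^n\le\mathrm e,$$
so $P_0(M>t)\le\mathrm e^{1-t}$. This proves the second assertion.

Finally, $P_0(M>0)=o(1/n)$, so the conditions in the last assertion hold with probability tending to one. At most $(n+1)^{L+1}$ orbits have $M=0$, and the pigeonhole principle completes the proof. ∎

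Our main tool represents a random subset by a random pairing and independent signs. This is a standard symmetrization device; see, for example, Dümbgen (1998).

Fix $0<\gamma<1$ and put $\eta=\min(\gamma,1-\gamma)/4$. Let $R$ be the integer in $[n^{1/2+\eta},n^{1/2+\eta}+2)$ with the parity of $n$. Given $w$, set aside a random *reserve* of $R$ indices and pair the other indices at random. Let $d_i$ be the difference of the two entries in the $i$th pair. Call a pair *light* if both entries are at most $L$, and *heavy* otherwise. Put
$$U=\frac1n\sum_{\rm light}d_i^2,\qquad\Gamma=\{|U-u|\le C_0(R+M)/n\},$$
where $C_0$ is a large constant. Let the $\xi_i$ be independent fair signs, independent of $Z$ and of the pairing. Define $\Psi_w$ as the distribution function of the variable that equals
$$\sqrt U\,Z+n^{-1/2}\sum_{\rm heavy}\xi_id_i$$
on $\Gamma$, and equals $Z$ otherwise.

**Lemma 7.3.** *Parts* (a)–(c) *hold uniformly over $w$ with $M\le3n^\gamma$ and $3/4\le u\le2$.*

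(a) $P(\Gamma^c)=O(1/n)$.

(b) $\max_{\mathcal X_n}|G_w-\Psi_w|\le C\min\{(1+v)n^{-1/4-\eta/4},\ n^{-\eta}\}$.

(c) *If $v>10$, then with probability at least $1/6$ the event $\Gamma$ occurs and $n^{-1}\sum_id_i^2\ge5$.*

(d) *Uniformly over $w$ with $3/4\le u\le2$, $M\le C\sqrt n$ and at most one entry above $L$, and over $x\in\mathcal X_n$,*
$$G_w(x)=\tfrac12\{\Phi_u(x-M/\sqrt n)+\Phi_u(x+M/\sqrt n)\}+O(n^{-17/64}).$$

**Proof.** (a) Let $a\le M$ be the number of entries above $L$. Since $\sum_{w_i\le L}(w_i-1)=-(M-a)$,
$$EU=\frac{(n-R)\{(n-a)nu-(M-a)^2\}}{n^2(n-1)}=u+O\Big(\frac{R+M}n\Big).$$
Generate the reserve and the pairing by a uniform random permutation. A transposition changes $U$ by at most $2L^2/n$. The bounded differences inequality for permutations (Maurey (1979)) gives $P(|U-EU|>t)\le2\exp\{-nt^2/(CL^4)\}$. Take $t=R/n$.

(b) Let $x=x_j\in\mathcal X_n$. Choose one index from each pair according to the signs $\xi_i$, and choose $j-(n-R)/2$ indices at random from the reserve. The result is a uniform subset of size $j$.

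For a reserve index put $\zeta_i=1$ if it is chosen and $\zeta_i=-1$ otherwise. For an array $y$, let $S(y)=n^{-1/2}\sum_{\rm reserve}\zeta_iy_i$. Since $\sum\zeta_i=2j-n$,
$$G_w(x)=P\Big\{-n^{-1/2}\sum_i\xi_id_i\le x+S(w-1)\Big\}.$$
On $\Gamma$ we have $U\ge1/2$. Condition on everything except the signs of the light pairs, and apply the Berry–Esseen theorem. This gives
$$G_w(x)=E\,\Xi\{x+S(w-1)\}+O(L/\sqrt n),$$
where $\Xi$ is the conditional version of $\Psi_w$ given the reserve and the pairing. The first two derivatives of $\Xi$ are bounded by an absolute constant.

Let $y$ have mean $\bar y$ and mean square $s^2$. Given the reserve and the pairing, the mean $\mu$ of $S(y)$ is $x$ times the average of $y$ over the reserve. Its variance is at most $2n^{-1}\sum_{\rm reserve}y_i^2$. Therefore
$$E\mu^2\le x^2(\bar y^2+s^2/R),\qquad ES(y)^2\le E\mu^2+2Rs^2/n. \tag{15}$$
For $y=w-1$ we have $\bar y=0$ and $s^2=v$. A second-order expansion of $\Xi$ then gives
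$$|E\,\Xi\{x+S(w-1)\}-\Psi_w(x)|\le C\big(L\sqrt{v/R}+L^2v/R+Rv/n\big).$$
Since $\eta\le1/8$, this implies the first bound.

For the second bound it suffices to show that $E|S(w-1)|=O(n^{-\eta})$. The entries above $L$ contribute at most $RM/n^{3/2}=O(n^{-3\eta})$. For $y_i=(w_i-1)1\{w_i\le L\}$ we have $|\bar y|\le M/n$ and $s^2=u$. So (15) gives
$$ES(y)^2\le C(L^2M^2/n^2+L^2/R+R/n)=O(n^{-2\eta}).$$

(c) The variable $n^{-1}\sum_id_i^2$ is at most $2v$, and its mean is $v(n-R)/(n-1)\ge0.9v$. It is therefore at least $v/2$ with probability at least $1/5$. Now use (a).

(d) Apply (a) and (b) with $\gamma=3/4$, so that $\eta=1/16$. Here $v$ is bounded. Outside an event of probability $O(R/n)$, we have $U=u+O(R/n)$, and the large entry, if there is one, lies in a pair with $|d_i|=M+O(L)$. ∎

The next lemma limits the cancellation that is possible in a normal mixture.

**Lemma 7.4.** *Let $m\ge1$ and $0<\delta\le1/2$. Let $Y$ be symmetric, and put $\Psi(x)=E\Phi_{1-\delta}(x-Y)$ and $\rho=E\min(Y^{2m+2},1)$. Then, with $C$ depending only on $m$,*
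$$\inf_{c\in K_m}\|\Psi-\Phi-c\|_\infty\le C\big(\delta^{m+1}+\delta\rho^{m/(m+1)}\big),$$
$$\rho+\|\Psi-\Phi\|_\infty\le C\big(\|\Psi-\Phi\|_1+\delta^{m+1}\big).$$

**Proof.** Since $\partial_t\Phi_t=\Phi_t''/2$, expansion in $\delta$ gives, uniformly on the line,
$$\Psi-\Phi=Eh_Y+\sum_{l=1}^m\frac{(-\delta/2)^l}{l!}\big\{\Phi^{(2l)}+Eh_Y^{(2l)}\big\}+O(\delta^{m+1}).$$
For $0\le l\le m$, the uniform distance from $h_b^{(2l)}$ to $V_m$ is at most $C\min(b^2,1)^{m+1-l}$. This follows from Taylor's formula if $|b|\le1$, and from boundedness otherwise. By Hölder's inequality, $Eh_Y^{(2l)}$ is within $C\rho^{(m+1-l)/(m+1)}$ of $V_m$. Hence, for some $q\in V_m$,
$$\|\Psi-\Phi-Eh_Y-q\|_\infty\le C\big(\delta^{m+1}+\delta\rho^{m/(m+1)}\big). \tag{16}$$
As $Eh_Y+q$ lies in the uniform closure of $K_m$, the first assertion follows.

For a polynomial $W$ and $g(x)=W(x)\mathrm e^{-x^2}$, completing the square gives
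$$Eg(b+Z)=3^{-1/2}\mathrm e^{-b^2/3}\,EW(b/3+Z/\sqrt3).$$
The induced map on even polynomials is triangular and invertible. We can therefore choose $W$ so that
$$Eg(b+Z)=-\mathrm e^{-b^2/3}\sum_{k=0}^m\frac{(b^2/3)^k}{k!}.$$
Put $\ell(\psi)=-\int g'\psi\,dx$. Since $|g'|\le C\phi$, we have $|\ell(\psi)|\le C\|\psi\|_1$. Integration by parts gives
$$\ell(h_b)=1-\mathrm e^{-b^2/3}\sum_{k=0}^m\frac{(b^2/3)^k}{k!}.$$
This is a Poisson tail probability, and it lies between two positive multiples of $\min(b^{2m+2},1)$. Expansion at $b=0$ shows that $\ell$ vanishes on $V_m$ and that $\ell(\Phi^{(2m+2)})>0$.

Applying $\ell$ in (16), we get
$$\rho\le C\big(\|\Psi-\Phi\|_1+\delta^{m+1}+\delta\rho^{m/(m+1)}\big).$$
Young's inequality gives the stated bound on $\rho$. Finally, by (16) and the case $l=0$ above, $\Psi-\Phi$ is uniformly within $C(\rho+\delta^{m+1})$ of $V_m$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are equivalent on this finite-dimensional space, and the bound on $\|\Psi-\Phi\|_\infty$ follows. ∎

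**Lemma 7.5.** *Let $t$ and $J$ be integers with $|t|=o(n)$, and with either $J=0$ or $L<J=O(\sqrt n)$. There is an orbit $\mathcal O(t,J)$ of probability at least $\exp\{-C(L^2+t^2/n+JL)\}$ that has at most one entry above $L$ and satisfies*
$$M=J,\qquad u=1-2t/n+O(L^3/\sqrt n),\qquad n_i=np_i+o(n)\quad(i\le4).$$
*If $J=0$, then $\nu_n=\nu^\circ+t$, where $\nu^\circ=n(1-\mathrm e^{-1})+O(L\sqrt n)$ does not depend on $t$.*

**Proof.** The orbit with counts $n_0,n_1,\dots$ has probability
$$\frac{(n!)^2}{n^n\prod_in_i!\,(i!)^{n_i}}. \tag{17}$$
Start from the orbit in Lemma 7.2, and let $\nu^\circ$ be its number of nonzero entries. Replace a pair of entries $(0,2)$ by $(1,1)$ a total of $t$ times, or do the reverse $|t|$ times if $t<0$. Each forward step increases $\nu_n$ by one, decreases $u$ by $2/n$, and multiplies (17) by
$$\frac{2n_0n_2}{(n_1+1)(n_1+2)}=1+O\Big(\frac L{\sqrt n}+\frac{|t|}n\Big).$$
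The total change in the logarithm of (17) is thus $O(L^2+t^2/n)$.

If $J>0$, next replace $J$ ones by one entry $J$ and $J-1$ zeros. This changes $u$ by $O(J/n)$ and multiplies (17) by at least $n^{-2J}$. ∎

**Lemma 7.6.** *Fix $0<\gamma<1$. For every $A\in\mathcal W_n(\gamma)$ there is $\lambda$ such that*
$$|\lambda-1|\le Cn^{(\gamma-1)/2},\qquad\max_{\mathcal X_n}|G_A-\Phi_\lambda|\le Cn^{-17/64}.$$
*If $A=\{\nu_n=k\}$, one can take the solution $\lambda=\lambda_k$ of $(1-\mathrm e^{-\lambda})/\lambda=k/n$.*

**Proof.** We have $P(\nu_n=k)=n^{-n}S(n,k)\,n!/(n-k)!$, where $S(n,k)$ is a Stirling number of the second kind. The polynomial $\sum_kS(n,k)z^k$ has only real zeros (Harper (1967)), so $S(n,k)$ is log-concave in $k$. Because of the factor $1/(n-k)!$, the second differences of $\log P(\nu_n=k)$ are then at most $-1/n$.

Let $k^\circ$ be a most probable value in the window. It follows that
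$$P(|\nu_n-k^\circ|>L\sqrt n\mid A)=O(1/n).$$
Also $P(\nu_n=k^\circ)\ge n^{-1}\exp(-n^\gamma)$, so (14) gives $k^\circ/n=1-\mathrm e^{-1}+O(n^{(\gamma-1)/2})$. Near $1-\mathrm e^{-1}$, $\lambda_k$ is a Lipschitz function of $k/n$, and it equals $1$ at that point. We take $\lambda=\lambda_{k^\circ}$.

Let $|k-k^\circ|\le L\sqrt n$. Given $\nu_n=k$, the nonzero entries are distributed as $k$ independent zero-truncated Poisson$(\lambda_k)$ variables $W_i$ conditioned to have sum $n$. Their sum has mean $n$. By the local limit theorem, which is uniform for $\lambda_k$ near $1$, the conditioning event has probability at least $1/(C\sqrt n)$.

Now $v=n^{-1}\sum_iw_i(w_i-1)$ and $kE\{W_1(W_1-1)\}=n\lambda_k$. Apply the Poisson tail bound, and Hoeffding's inequality to the terms $W_i(W_i-1)1\{W_i\le L\}$. With conditional probability $1-O(1/n)$ we obtain
$$M=0\qquad\text{and}\qquad u=v=\lambda_k+O(L^3/\sqrt n).$$
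Since $\lambda_k=\lambda+O(L/\sqrt n)$, Lemma 7.3(d) completes the proof. ∎
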